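# Relative accuracy for the number of blocks in a conditional Ewens-Pitman sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an initial sample of size $n$, the Ewens-Pitman sampling model provides a posterior distribution for the number of blocks, or species, in an additional sample. For fixed $n$, the large deviations of this distribution are known to ignore the data. In this paper we ask how large $n$ must be for the posterior probabilities, however small, to agree with the true ones in relative error. We assume independent sampling from an arbitrary fixed discrete population with infinitely many species. We determine, up to constants, the largest expected relative error, truncated at one, over all values of the number of blocks and all additional sample sizes up to $m$. This gives a necessary and sufficient condition for the error to vanish. The Dirichlet process attains the local minimax rate at every such population, whereas a positive discount $\alpha$ can cost a factor $m$ in sample size. For regularly varying populations of index $\beta\in(0,1)$, the ratio of posterior to true probability has a lognormal limit at the critical sample size, with median one exactly when $\alpha=\beta/2$.

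**Keywords:** Bayesian nonparametrics; birthday problem; Ewens-Pitman sampling model; large deviations; rarefaction; relative error; two parameter Poisson-Dirichlet process.

**AMS MSC 2020:** Primary 62G20, Secondary 60F10, 60C05.

## 1 Introduction

The Ewens-Pitman sampling model is most easily described by a sequential rule, due to Pitman [19]. Fix $\alpha\in[0,1)$ and $\theta>-\alpha$. Suppose that $X_1,\dots,X_n$ form $K_n=j$ blocks of equal values, with frequencies $\mathbf N_n=(n_1,\dots,n_j)$. Then $X_{n+1}$ joins the $i$-th block, or opens a new one, with respective probabilities

$$\frac{n_i-\alpha}{\theta+n}\qquad\text{and}\qquad\frac{\theta+j\alpha}{\theta+n}.\tag{1.1}$$

Equivalently, the $X_i$'s are sampled independently from a two parameter Poisson-Dirichlet process $\tilde P_{\alpha,\theta}$, which is a Dirichlet process when $\alpha=0$. We write $\mathbb P$ for this model. For $\alpha>0$, $K_n/n^\alpha$ converges almost surely to a positive random variable $S_{\alpha,\theta}$; see Pitman [20]. Large deviations for $K_n$ were established by Feng and Hoppe [11], and refined by Bercu and Favaro [2] and Peng and Zhou [17].

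Favaro and Feng [9] studied the number $T_m^{(n)}$ of blocks, old or new, generated by an additional sample $(X_{n+1},\dots,X_{n+m})$. Its posterior distribution is

$$\hat Q_{m,k}=\mathbb P[T_m^{(n)}=k\,|\,K_n,\mathbf N_n],\qquad 1\le k\le m.$$

They showed that, for fixed $n$, this distribution obeys the same large deviation principle as $K_m$, whatever the initial sample. Favaro et al. [10] treated conditional moderate deviations. Contardi et al. [5] obtained Gaussian approximations for the number of new blocks when $n$, $K_n$ and $\theta$ grow with $m$.

These results describe the posterior, but they do not compare it with the truth. Suppose that the observations are in fact independent draws from a population $p=(p_i)_{i\ge1}$, with $p_i>0$ and $\sum_ip_i=1$, and write $\mathbb P_p$ for their law. The true probability of $\{T_m^{(n)}=k\}$ is then

$$Q_{m,k}=\mathbb P_p[K_m=k].$$

For $u\in(0,1)$, the true probability of $\{T_m^{(n)}\ge um\}$ decays faster than exponentially in $m$, as we shall see. If $\alpha>0$ and $n$ is fixed, its posterior probability decays only exponentially. How large, then, must the initial sample be before posterior probabilities can be trusted in the tails?

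In this paper we answer this question for every such $p$. We measure accuracy up to the horizon $m$ by

$$\mathcal E_{n,m}(p)=\max_{1\le k\le l\le m}\mathbb E_p\left[1\wedge\left|\frac{\hat Q_{l,k}}{Q_{l,k}}-1\right|\right].$$

The answer is governed by the birthday problem for $p$, through the quantities

$$w_m=\frac{m\,Q_{m-1,m-1}}{Q_{m,m}},\qquad V_m=\sum_{i\ge1}\min\left\{\frac1{p_i},\,w_m^2p_i\right\},\tag{1.2}$$

where $Q_{0,0}=1$. We prove that, for all large $n$ and $m$,

$$\mathcal E_{n,m}(p)\asymp1\wedge\left(\sqrt{\frac{V_m}{n}}+\frac{\alpha mw_m}{n}\right),$$

with constants depending on $p$, $\alpha$ and $\theta$. No estimator can avoid the first term, in a local minimax sense. The second term is the price of the discount. If $p$ is drawn from the prior and $\alpha>0$, the error vanishes exactly when $m=o(n^{\alpha/(1+\alpha)})$. For regularly varying populations of index in $(0,1)$, we also find the limit law of $\hat Q_{m,k}/Q_{m,k}$ at the critical sample size.

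The frequentist behaviour of this posterior was studied by James [15] and by Franssen and van der Vaart [12], whose results concern linear functionals of the population. Orlitsky et al. [16] and Eriksson [8] give frequentist guarantees for predicting the number of new species. None of these works controls small predictive probabilities in relative error. The closest results of that kind known to us concern $Q_{m,1}=\sum_ip_i^m$, which arises in the estimation of Rényi entropy; see Acharya et al. [1] and Skórski [21]. For a fixed population, estimating this one probability takes on the order of $m^2$ observations at most. The whole distribution is always harder, since $V_m/m^2\to\infty$.

Section 2 relates the posterior to subsampling and proves inequalities for $Q_{m,k}$ that hold for every population. Section 3 contains the main theorem, the minimax bound and the lognormal limit. Section 4 discusses consequences for species sampling and some open problems.

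## 2 Preliminaries

We write $(x)_{r\uparrow1}$ and $(x)_{r\downarrow1}$ for rising and falling factorials. Let $U_{l,s}$ be the proportion of the $l$-element subsets of $\{1,\dots,n\}$ on which the initial sample shows exactly $s$ species. We set $K_0=0$, $U_{0,0}=1$, and $U_{l,s}=0$ for $l>n$. This is the rarefaction distribution of ecology; see Smith and Grassle [22]. For $l\le n$, $U_{l,s}$ is a U-statistic with mean $Q_{l,s}$ under $\mathbb P_p$.

Our first result says that the posterior can be obtained by subsampling the data and then running the rule (1.1) up to size $m$. This structure is familiar from the up-down chains of Petrov [18], and Corollary 3.1 in Griffiths et al. [13] is its analogue for the Poisson-Dirichlet diffusion. We give a direct proof.

**Proposition 2.1.** *Let $\gamma_r=(n)_{(m-r)\downarrow1}/(\theta+n)_{m\uparrow1}$. Then, for any $\alpha\in[0,1)$ and $\theta>-\alpha$,*

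$$\hat Q_{m,k}=\sum_{r=0}^m\binom mr\gamma_r\,(\theta+m-r)_{r\uparrow1}\sum_sU_{m-r,s}\,\mathbb P[K_m=k\,|\,K_{m-r}=s].\tag{2.1}$$

*Proof.* By continuity we may take $\alpha>0$. Consider a given allocation of the additional sample in which the $i$-th old block receives $s_i$ observations, and $h$ new blocks have sizes $m_1,\dots,m_h$. By (1.1), its probability is

$$\frac1{(\theta+n)_{m\uparrow1}}\prod_{i=1}^j(n_i-\alpha)_{s_i\uparrow1}\prod_{a=1}^h(\theta+(j+a-1)\alpha)(1-\alpha)_{(m_a-1)\uparrow1}.$$

Put $u=1-t$ and $\Delta=1-z(1-u^\alpha)$. Summing over allocations gives, as formal power series,

$$\begin{aligned}\sum_{m\ge0}\frac{(\theta+n)_{m\uparrow1}}{m!}t^m\,\mathbb E[z^{T_m^{(n)}}\,|\,K_n,\mathbf N_n]&=\Delta^{-j-\theta/\alpha}\prod_{i=1}^j\left(1+z(u^{\alpha-n_i}-1)\right)\\&=\Delta^{-\theta/\alpha}\prod_{i=1}^j\left(1+\frac{zu^\alpha}{\Delta}\left((1+t/u)^{n_i}-1\right)\right)\\&=\sum_{l,s}\binom nlU_{l,s}\,t^l\,z^su^{\alpha s-l}\Delta^{-s-\theta/\alpha}.\end{aligned}$$

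The same summation, started from $l$ observations in $s$ blocks and counting every old block, gives

$$z^su^{\alpha s-l}\Delta^{-s-\theta/\alpha}=\sum_{r\ge0}\frac{(\theta+l)_{r\uparrow1}}{r!}t^r\,\mathbb E[z^{K_{l+r}}\,|\,K_l=s].$$

Comparing coefficients of $t^mz^k$ yields (2.1). □

We turn to the true probabilities. For a finite set $S$ of species let $p^S=\prod_{i\in S}p_i$, and define

$$e_k=\sum_{|S|=k}p^S,\qquad F_{m,k}=\sum_{|S|=k}[t^m]\prod_{i\in S}(\mathrm e^{p_it}-1).$$

Then $Q_{m,k}=m!\,F_{m,k}$ and $w_k=e_{k-1}/e_k$. Let $\mathcal S_k$ be a random $k$-element set which equals $S$ with probability $p^S/e_k$, and let $\pi_{i,k}$ be the probability that $i\in\mathcal S_k$. These definitions make sense for any infinite summable sequence of positive weights. A superscript $B$ means that the weights indexed by the finite set $B$ have been deleted, without renormalization.

Part i) of the next lemma is a case of the monotonicity theorem of Efron [7]. The recursion used for part ii) is standard in conditional Poisson sampling; see Chen et al. [4].

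**Lemma 2.2.** *Consider an infinite summable sequence of positive weights, and let $k\ge1$.*

*i) If $\varphi\ge0$ is increasing under inclusion, then $\mathbb E\varphi(\mathcal S_{k-1})\le\mathbb E\varphi(\mathcal S_k)$.*

*ii) The sequence $w_k/k$ is nondecreasing, $w_k^B\le w_{k+|B|}$, and*

$$\pi_{i,k-1}\le\frac{w_kp_i}{1+w_kp_i}\le\pi_{i,k}\le1\wedge w_kp_i.\tag{2.2}$$

*iii) If $\sum_ip_i=1$, then $v_k=\sum_i\pi_{i,k}^2/p_i$ satisfies*

$$k^2\vee w_k\le v_k\le V_k\le(4v_k)\wedge(2kw_k),\qquad v_k\le v_{k-1}+2w_k,\qquad\frac{v_k}{k^2}\to\infty.\tag{2.3}$$

*Proof.* For i), we must show that $\sum p^Ap^{A'}(\varphi(A')-\varphi(A))\ge0$, where the sum runs over $|A|=k-1$ and $|A'|=k$. Fix $I=A\cap A'$ and the symmetric difference $J$ of the two sets, which has odd size $2h+1$. This fixes $p^Ap^{A'}$. The sets $A\setminus I$ and $A'\setminus I$ then run through the subsets of $J$ of sizes $h$ and $h+1$. A uniform subset of size $h$ is obtained by deleting a point from a uniform subset of size $h+1$, so each such group of terms has a nonnegative sum.

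For ii), the definitions give

$$\pi_{i,k}=w_kp_i(1-\pi_{i,k-1}),\tag{2.4}$$

and i) gives $\pi_{i,k-1}\le\pi_{i,k}$. Together these imply (2.2). Summing (2.4) shows that $k/w_k=\sum_ip_i(1-\pi_{i,k-1})$ is nonincreasing. Moreover, by (2.2),

$$w_k^{\{i\}}=\frac{\pi_{i,k}}{p_i(1-\pi_{i,k})}\le w_{k+1},$$

and iteration gives the bound on $w_k^B$.

For iii), the Cauchy-Schwarz inequality gives $v_k\ge(k-h)^2/\sum_{i>h}p_i$ for $0\le h\le k$. Hence $v_k\ge k^2$ and $v_k/k^2\to\infty$. By (2.4),

$$v_k=w_k\sum_i\pi_{i,k}(1-\pi_{i,k-1})\ge w_k\sum_i(\pi_{i,k}-\pi_{i,k-1})=w_k.$$

The bounds on $V_k=\sum_i(1\wedge w_kp_i)^2/p_i$ follow from $\pi_{i,k}\le1\wedge w_kp_i\le2\pi_{i,k}$. Finally,

$$v_k-v_{k-1}\le2\sum_i(\pi_{i,k}-\pi_{i,k-1})\frac{\pi_{i,k}}{p_i}\le2w_k.\qquad\square$$

In particular, $w_k\ge k$, $w_k/k\to\infty$, and $V_k$ is nondecreasing. Since $\mathbb P_p[K_m\ge k]\le\binom mkQ_{k,k}=\binom mk\prod_{l\le k}(l/w_l)$, this also proves the superexponential decay mentioned in the Introduction.

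The next lemma is the reason why the birthday problem controls every value of $k$. From now on $\kappa=2/\sum_ip_i^2$.

**Lemma 2.3.** *For $1\le k\le m$ and $0\le d\le r\le m$,*

$$F_{m-r,k-d}\le w_k^d\,(\kappa m)^{r-d}F_{m,k}.\tag{2.5}$$

*The case $r=d=1$ also holds for unnormalized weights.*

*Proof.* Let $W_1,W_2,\dots$ be independent uniform variables on $(0,1)$, independent of $\mathcal S_k$, and put $Y_k=\sum_{i\in\mathcal S_k}p_iW_i$. Since $\mathrm e^{p_it}-1=p_it\,\mathbb E[\mathrm e^{p_iW_it}]$,

$$F_{m,k}=\frac{e_k\,\mathbb E[Y_k^{m-k}]}{(m-k)!}.$$

By Lemma 2.2 i), every moment of $Y_k$ is nondecreasing in $k$. Therefore $F_{m-1,k-1}\le w_kF_{m,k}$.

For $k<m$ we have $\mathbb E[Y_k^{m-k}]\ge\mathbb E[Y_k]\,\mathbb E[Y_k^{m-k-1}]$, and $\mathbb E[Y_k]\ge\mathbb E[Y_1]=1/\kappa$. Therefore $F_{m-1,k}\le\kappa mF_{m,k}$.

If the left-hand side of (2.5) is nonzero, apply the second inequality $r-d$ times and then the first one $d$ times. □

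We also need to know how much a few observations can change the probability of $\{K_m=k\}$. For $r\le m$, define

$$\psi_{m,k}(x_1,\dots,x_r)=\frac{(m)_{r\downarrow1}}{Q_{m,k}}\,\mathbb P_p[K_m=k\,|\,X_1=x_1,\dots,X_r=x_r].$$

**Lemma 2.4.** *For $1\le k\le m$, the inequality*

$$\psi_{m,k}(x_1,\dots,x_r)\le\prod_{a=1}^r\left(\kappa m+g(x_a)\right)$$

*holds with $g(i)=w_k\wedge p_i^{-1}$, and also with $g(i)=w_{k+1}/(1+w_{k+1}p_i)$.*

*Proof.* Decompose according to the set $B$ of species among $x_1,\dots,x_r$ that are absent from $X_{r+1},\dots,X_m$. This gives

$$\psi_{m,k}(x_1,\dots,x_r)\le\sum_{B\subset\{x_1,\dots,x_r\}}\frac{F^B_{m-r,k-|B|}}{F_{m,k}}.\tag{2.6}$$

It is enough to bound each term by $(\kappa m)^{r-|B|}\prod_{i\in B}g(i)$. For $i\in B$, keeping only the samples in which $i$ occurs at most once, we get

$$F^{B\setminus\{i\}}_{l+1,s+1}\ge p_iF^B_{l,s}+F^B_{l+1,s+1}\ge\left(p_i+\frac1{w_{s+|B|+1}}\right)F^B_{l,s}.\tag{2.7}$$

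The second inequality uses Lemma 2.3 for the weights outside $B$, and Lemma 2.2 ii).

For the second choice of $g$, remove the elements of $B$ one at a time by (2.7). The quantity $s+|B|$ stays equal to $k$, so $F^B_{m-r,k-|B|}\le F_{m-r+|B|,k}\prod_{i\in B}g(i)$. Then (2.5) gives the required bound.

For the first choice, let $B'=\{i\in B:p_iw_k>1\}$. By (2.7),

$$F^B_{m-r,k-|B|}\le F^{B'}_{m-r,k-|B|}\le F_{m-r+|B'|,\,k-|B|+|B'|}\prod_{i\in B'}p_i^{-1},$$

and (2.5) applies again. □

## 3 Asymptotics for the relative error

Set

$$H_m=V_m+\alpha mw_m,$$

and let $\rho_{l,s}=U_{l,s}/Q_{l,s}$ whenever $Q_{l,s}>0$. Norms $\|\cdot\|_q$ refer to $\mathbb P_p$. Unless otherwise stated, $C$ denotes a constant depending only on $\alpha$, $\theta$ and an upper bound for $\kappa$, and $C_M$ may also depend on $M$. We begin with two lemmas, one for the sampling error and one for the effect of the prior.

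**Lemma 3.1.** *Let $q\ge2$ be even, $n\ge2m$ and $qV_m\le Mn$. Then, for $1\le k\le l\le m$,*

$$\|\rho_{l,k}-1\|_q\le C_M\sqrt{qV_m/n}.$$

*Proof.* Since $V_l\le V_m$, we may take $l=m$. Put $f(i)=\kappa m+w_m\wedge p_i^{-1}$. By (2.3), both $\sup f$ and $\mathbb E_p[f(X_1)^2]$ are at most $CV_m$.

For an $m$-element set $I\subset\{1,\dots,n\}$, let $\chi_I$ indicate that $(X_v)_{v\in I}$ shows $k$ species. Then

$$\mathbb E_p[(\rho_{m,k}-1)^q]=\binom nm^{-q}\sum_{I_1,\dots,I_q}\mathbb E_p\prod_{a=1}^q\left(\frac{\chi_{I_a}}{Q_{m,k}}-1\right).$$

Let $J_a$ consist of the indices in $I_a$ that also belong to another of the $q$ sets. Given the observations indexed by $\bigcup_aJ_a$, the $q$ factors are independent. The $a$-th conditional mean vanishes if $J_a$ is empty. Otherwise, by Lemma 2.4 and $f\ge m$, its modulus is at most $\prod_{v\in J_a}f(X_v)/(m)_{|J_a|\downarrow1}$.

A given $r$-element set lies in a proportion $(m)_{r\downarrow1}/(n)_{r\downarrow1}\le(m)_{r\downarrow1}(2/n)^r$ of the $m$-element sets. Therefore

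$$\mathbb E_p[(\rho_{m,k}-1)^q]\le\sum_{J_1,\dots,J_q}\mathbb E_p\prod_{a=1}^q\prod_{v\in J_a}\frac{2f(X_v)}n,$$

where the $J_a$ are nonempty and no index lies in exactly one of them. For $\lambda\ge1$, multiply each term by $\lambda^{\sum_a|J_a|-q}\ge1$, and then allow empty sets. The sum factorizes over the indices. With $y=2\lambda f(X_1)/n$, we obtain the bound

$$\lambda^{-q}\left(1+\sum_{s=2}^q\binom qs\mathbb E_p[y^s]\right)^n\le\lambda^{-q}\exp\left(n\,\mathbb E_p[(qy)^2\mathrm e^{qy}]\right).$$

Choose $\lambda=\sqrt{Mn/(qV_m)}$. Then $qy\le CM$ and $n\,\mathbb E_p[(qy)^2]\le CMq$, and the result follows on taking $q$-th roots. □

**Lemma 3.2.** *For $1\le k\le m$ there are deterministic coefficients $a_{r,d}$ such that*

$$\frac{\hat Q_{m,k}}{Q_{m,k}}=\sum_{0\le d\le r\le m}a_{r,d}\,\rho_{m-r,k-d},\tag{3.1}$$

*where terms with $Q_{m-r,k-d}=0$ are omitted, and*

$$|a_{r,d}|\le\frac C{d!\,(r-d)!}\left(\frac{(|\theta|+\alpha k)w_k}n\right)^d\left(\frac{\kappa m^2}n\right)^{r-d}.\tag{3.2}$$

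*If $H_m\le Mn$, then*

$$|a_{0,0}-1|+\sum_{r\ge1}\sum_d|a_{r,d}|\le C_M\frac{H_m}n.\tag{3.3}$$

*Moreover, for $m\ge3$,*

$$\frac{\hat Q_{m,m}}{Q_{m,m}}\ge\left(1-\frac{Cm^2}n\right)\left(\rho_{m,m}+\frac{(\theta+\alpha(m-1))w_m}n\,\rho_{m-1,m-1}\right).\tag{3.4}$$

*Proof.* Dividing (2.1) by $Q_{m,k}$ gives (3.1), with

$$a_{r,d}=\frac{\gamma_r}{r!}\,(\theta+m-r)_{r\uparrow1}\,\mathbb P[K_m=k\,|\,K_{m-r}=k-d]\,\frac{F_{m-r,k-d}}{F_{m,k}}.\tag{3.5}$$

From the definition of $\gamma_r$ and $\theta>-1$,

$$1-\frac{Cm^2}n\le n^r\gamma_r\le\frac n{n+\theta}.\tag{3.6}$$

By (1.1), the product of the rising factorial and the probability in (3.5) is a sum over at most $\binom rd$ paths of the block count. A step from $s$ blocks at time $l$ has weight $\theta+\alpha s$ if it opens a block, and weight $l-\alpha s\in[0,m]$ otherwise. So this product has modulus at most $\binom rd(|\theta|+\alpha k)^dm^{r-d}$, and (2.5) gives (3.2). Summing (3.2), and using $m^2\vee w_m\le V_m$, gives (3.3).

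All terms in (2.1) are nonnegative, except possibly the one with $r=m$. The terms with $r=m-1$ and $r=m$ add up to

$$\frac{(mn+\theta)(\theta+1)_{(m-1)\uparrow1}}{(\theta+n)_{m\uparrow1}}\,\mathbb P[K_m=k]\ge0.$$

For $k=m\ge3$ we may therefore discard all terms with $r\ge2$. Since $F_{m-1,m-1}/F_{m,m}=w_m$, this gives (3.4). □

We can now state the main result.

**Theorem 3.3.** *Let $\alpha\in[0,1)$ and $\theta>-\alpha$, and let $p$ be any discrete population with infinitely many species. There are positive constants $c$, $C$, $m_0$ and $n_0$, depending on $p$, $\alpha$ and $\theta$, such that for $m\ge m_0$ and $n\ge n_0$*

$$c\left\{1\wedge\left(\sqrt{\frac{V_m}n}+\frac{\alpha mw_m}n\right)\right\}\le\mathcal E_{n,m}(p)\le C\left(\sqrt{\frac{V_m}n}+\frac{\alpha mw_m}n\right).\tag{3.7}$$

*In particular, as $n,m\to\infty$,*

$$\mathcal E_{n,m}(p)\to0\quad\text{if and only if}\quad\frac{V_m+\alpha mw_m}n\to0.$$

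*Furthermore,*

$$\mathbb E_p\left[1\wedge\max_{1\le k\le l\le m}\left|\frac{\hat Q_{l,k}}{Q_{l,k}}-1\right|\right]\le C\left(\sqrt{\frac{V_m\log m}n}+\frac{\alpha mw_m}n\right).\tag{3.8}$$

*Both upper bounds hold for all $m\ge3$ and $n\ge1$, and $C$ depends on $p$ only through an upper bound for $\kappa$.*

*Proof.* For the upper bound in (3.7) we may assume $H_m\le n$, since it is trivial otherwise. Then $n\ge m^2\ge2m$. Lemma 3.1 with $q=4$, together with (3.1) and (3.3), gives for $k\le l\le m$

$$\left\|\frac{\hat Q_{l,k}}{Q_{l,k}}-1\right\|_4\le C\sqrt{\frac{V_m}n}+C\frac{H_m}n.\tag{3.9}$$

This proves the upper bound, because $V_m/n\le\sqrt{V_m/n}$.

For (3.8) we may assume $V_m\log m+\alpha mw_m\le n$. Let $Z=\max_{k\le l\le m}|\rho_{l,k}-1|$, and let $q$ be the least even integer not below $\log m$. By Lemma 3.1,

$$\mathbb E_p[Z]\le Cm^{2/q}\sqrt{qV_m/n}\le C\sqrt{V_m\log m/n}.$$

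By (3.1) and (3.3), the maximum in (3.8) is at most $Z+C(1+Z)H_m/n$. This proves (3.8).

We turn to the lower bound, where constants may depend on $p$. Choose $c_0>0$ such that $\theta+\alpha(l-1)\ge c_0(8+\alpha l)$ for all $l\ge2$, and fix $M=4+8/c_0$.

First consider an $l$ with $H_l\le Mn$. Put

$$x=\sqrt{V_l/n},\qquad y=\alpha lw_l/n,\qquad D=\hat Q_{l,l}/Q_{l,l}-1.$$

We claim that there is an $l_0\ge3$, independent of $n$, such that for $l\ge l_0$

$$\mathbb E_p[1\wedge|D|]\ge c(x+y).\tag{3.10}$$

For $l\ge2M$ we have $n\ge l^2/M\ge2l$. Lemmas 3.1 and 3.2 therefore give

$$\|D-(\rho_{l,l}-1)\|_4\le C(x^2+y),\qquad\|D\|_4\le C(x+y).\tag{3.11}$$

The variance of a U-statistic is at least that of its linear projection; see Hoeffding [14]. Since $\psi_{l,l}(i)=\pi_{i,l}/p_i$, it follows from (2.3) that, for large $l$,

$$\operatorname{Var}_p(\rho_{l,l})\ge\frac{v_l-l^2}n\ge\frac{x^2}8.\tag{3.12}$$

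Taking expectations in (3.4), and then $L^2$ norms, gives

$$\mathbb E_p[D]\ge c_0y-\frac{Cl^2}n,\qquad\|1+D\|_2\ge\sqrt{1+x^2/8}-\frac{Cl^2}n.$$

Now $x^2\le M$, and $l^2/n=x^2\,l^2/V_l$ with $l^2/V_l\to0$. Hence $\|D\|_2\ge c(x^2+y)$ for large $l$. On the other hand, (3.11) and (3.12) give $x/\sqrt8\le\|D\|_2+C(x^2+y)$. Combining the two inequalities, $\|D\|_2\ge c(x+y)$. In view of (3.11), the Paley-Zygmund inequality for $D^2$ shows that $|D|\ge c(x+y)/2$ with probability bounded away from zero. This proves (3.10).

Take $m_0=l_0$ and $n_0\ge H_{l_0}/M$. If $H_m\le Mn$, we apply (3.10) with $l=m$. Otherwise, let $l$ be the least integer with $H_l>Mn$, so that $l_0<l\le m$. It remains to bound $\mathcal E_{n,m}(p)$ below by a positive constant. Let $\eta\in(0,1)$ be a small constant.

If $H_{l-1}\ge\eta n$, then (3.10) at $l-1$ gives $\mathcal E_{n,m}(p)\ge c\eta$.

Suppose instead that $H_{l-1}<\eta n$. Then $l^2\le4\eta n$, so for small $\eta$ the first factor in (3.4), applied at $l$, is at least $1/2$. For small $\eta$, Lemma 3.1 and Chebyshev's inequality also give $\mathbb P_p[\rho_{l-1,l-1}\ge1/2]\ge1/2$. By (2.3),

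$$Mn<H_l\le4v_{l-1}+(8+\alpha l)w_l\le4n+(8+\alpha l)w_l.$$

Thus (3.4) shows that $\hat Q_{l,l}/Q_{l,l}\ge c_0(M-4)/4=2$ with probability at least $1/2$. Hence $\mathcal E_{n,m}(p)\ge1/2$. □

The discount can change the threshold. For the geometric population $p_i=(1-b)b^{i-1}$, with $b\in(0,1)$, one has $e_m=\prod_{i\le m}p_i/(1-b^i)$. Hence $w_m=(1-b^m)/p_m$ and $V_m\asymp1/p_m$. The error vanishes exactly when $np_m\to\infty$ if $\alpha=0$, and exactly when $np_m/m\to\infty$ if $\alpha>0$. The next theorem shows that the rate for $\alpha=0$ cannot be improved near any population.

**Theorem 3.4.** *Let $p$ be as in Theorem 3.3, and let $\mathcal N(p)$ be the set of populations $p'$ with $1/2\le p_i'/p_i\le2$ for all $i$. Let $V_m=V_m(p)$. There is an absolute constant $c>0$ such that, for all large $m$, all $n$, and every estimator $\hat B=\hat B(X_1,\dots,X_n)$,*

$$\sup_{p'\in\mathcal N(p)}\mathbb E_{p'}\left[1\wedge\left|\frac{\hat B}{Q_{m,m}(p')}-1\right|\right]\ge c\left(1\wedge\sqrt{\frac{V_m}n}\right).$$

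*For $\alpha=0$, $\theta>0$ and $m\ge3$, the posterior satisfies $\sup_{p'\in\mathcal N(p)}\mathcal E_{n,m}(p')\le C\sqrt{V_m/n}$.*

*Proof.* We use Le Cam's two point method. Put $h_i=\pi_{i,m}/p_i-m$ and $\sigma^2=v_m-m^2$. Then

$$\sum_ip_ih_i=0,\qquad\sum_ip_ih_i^2=\sum_i\pi_{i,m}h_i=\sigma^2,\qquad|h_i|\le w_m\le V_m,$$

and $V_m/8\le\sigma^2\le V_m$ for large $m$. Let $\epsilon=\frac12\min\{V_m^{-1},(nV_m)^{-1/2}\}$ and $p_i'=p_i(1+\epsilon h_i)$, so that $p'\in\mathcal N(p)$.

The relative entropy between the two laws of the initial sample is at most $n\epsilon^2\sigma^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. By Jensen's inequality, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\log\frac{Q_{m,m}(p')}{Q_{m,m}(p)}=\log\mathbb E\prod_{i\in\mathcal S_m}(1+\epsilon h_i)\ge\epsilon\sigma^2(1-\epsilon w_m)\ge\frac1{32}\left(1\wedge\sqrt{\frac{V_m}n}\right).$$

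Whatever the value of $\hat B$, its losses at $p$ and $p'$ add up to at least $1-Q_{m,m}(p)/Q_{m,m}(p')$. Integrating against the minimum of the two laws gives the lower bound.

For the upper bound, $1/w_m=e_m/e_{m-1}$ is homogeneous of degree one in the weights and continuous in $\ell^1$. It is nondecreasing in each weight, because

$$p_i\frac{\partial}{\partial p_i}\log\frac{e_m}{e_{m-1}}=\pi_{i,m}-\pi_{i,m-1}\ge0.$$

So every $p'\in\mathcal N(p)$ has $w_m(p')\le2w_m(p)$, and hence $V_m(p')\le8V_m(p)$. Also $\kappa(p')\le4\kappa(p)$. Theorem 3.3 completes the proof. □

We now describe the critical regime for power laws. Call $p$ regularly varying of index $\beta\in(0,1)$ if $p_1\ge p_2\ge\cdots$ and $A(t)=\#\{i:p_i\ge1/t\}$ is regularly varying at infinity with index $\beta$. In that case $A(1/p_k)\sim k$. Let

$$\Phi(t)=\sum_i\frac{tp_i}{1+tp_i}=\int_0^\infty\frac{A(t/y)}{(1+y)^2}\,\mathrm dy.$$

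Potter's bounds give $\Phi(t)\sim\Gamma(1+\beta)\Gamma(1-\beta)A(t)$, and the monotone density theorem gives $t\Phi'(t)\sim\beta\Phi(t)$. See Theorems 1.5.6 and 1.7.2 in Bingham et al. [3]. Summing (2.2) shows that $k-1\le\Phi(w_k)\le k$. Therefore

$$w_k\sim\frac{(\Gamma(1+\beta)\Gamma(1-\beta))^{-1/\beta}}{p_k},\qquad w_k^2\,\Phi'(w_k)\sim\beta kw_k.\tag{3.13}$$

Since $w_k^2\Phi'(w_k)\le V_k\le2kw_k$, we obtain $V_m\asymp mw_m\asymp m/p_m$. For these populations, and for every $(\alpha,\theta)$, the error vanishes exactly when $np_m/m\to\infty$.

**Theorem 3.5.** *Let $\alpha\in[0,1)$ and $\theta>-\alpha$, and let $p$ be regularly varying of index $\beta\in(0,1)$. Let $n\to\infty$, with $k\le m$, $m^2/n\to0$ and $kw_k/n\to\tau\in(0,\infty)$. Then, under $\mathbb P_p$,*

$$\log\frac{\hat Q_{m,k}}{Q_{m,k}}\ \xrightarrow{\ d\ }\ \left(\alpha-\frac\beta2\right)\tau+\sqrt{\beta\tau}\,G,$$

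*where $G$ is a standard Gaussian variable.*

The condition $m^2/n\to0$ follows from the others when $k$ is proportional to $m$. The proof approximates a U-statistic by a product, in the spirit of Dynkin and Mandelbaum [6].

*Proof.* Write $w=w_k$, and define

$$g(i)=\frac w{1+wp_i},\qquad\xi(i)=\frac{g(i)-\Phi(w)}n,\qquad\Xi=\prod_{v=1}^n(1+\xi(X_v)).$$

The assumptions imply $k\to\infty$, $m/w\le m^2/(kw)\to0$ and $\sup|\xi|\to0$. Also $\mathbb E_p[\xi(X_1)]=0$. By (3.13) and $\Phi(w)\le m$, both $n^{-1}\mathbb E_p[g(X_1)^2]$ and $n\,\mathbb E_p[\xi(X_1)^2]$ tend to $\beta\tau$. A Taylor expansion and Lindeberg's theorem give

$$\log\Xi\xrightarrow{\ d\ }-\frac{\beta\tau}2+\sqrt{\beta\tau}\,G,\qquad\mathbb E_p[\Xi^2]\to\mathrm e^{\beta\tau}.\tag{3.14}$$

Fix $r\ge0$, and put $m'=m-r$, $k'=k-r$ and $\rho=\rho_{m',k'}$. We shall prove that

$$\|\rho-\Xi\|_2\to0\qquad\text{and}\qquad W:=\frac{F_{m'-1,k'-1}}{F_{m',k'}}\sim w.\tag{3.15}$$

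Since $w_{k'+1}\sim w$, Lemma 2.4 gives $\psi_{m',k'}(x_1,\dots,x_s)\le\prod_af(x_a)$. Here $f=\kappa m+(1+o(1))g$, and the $o(1)$ depends neither on $s$ nor on the species. Classifying pairs of subsamples by the size $s$ of their overlap, we get

$$\mathbb E_p[\rho^2]\le\sum_{s=0}^{m'}\frac{\mathbb E_p[\psi_{m',k'}(X_1,\dots,X_s)^2]}{s!\,(n)_{s\downarrow1}}\le\exp\left(\frac{\mathbb E_p[f(X_1)^2]}{n-m}\right)\to\mathrm e^{\beta\tau}.\tag{3.16}$$

Next condition on $K_{m'}=k'$. Let $\mu_i$ be the conditional mean number of occurrences of species $i$ among $X_1,\dots,X_{m'}$, and let $\eta_i$ be the conditional probability that it occurs. Then $\mu_i=p_i\psi_{m',k'}(i)$, and so

$$\eta_i\le1\wedge\mu_i\le(1\wedge\kappa mp_i)+(1+o(1))\,p_ig(i).$$

By regular variation and $m/w\to0$, we have $\sum_i(1\wedge\kappa mp_i)\le2\Phi(\kappa m)=o(k)$. Moreover, both $\sum_i\eta_i=k'$ and $\sum_ip_ig(i)=\Phi(w)$ equal $k+O(1)$. It follows that

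$$\sum_i|\eta_i-p_ig(i)|=o(k).\tag{3.17}$$

We have $\log(1+\xi(i))\ge(1-o(1))g(i)/n-2m/n$ uniformly in $i$. Also $\mu_i\ge\eta_i$ and $\sum_i\mu_i\le m$. Hence Jensen's inequality gives

$$\begin{aligned}\log\mathbb E_p[\rho\,\Xi]&=\log\mathbb E_p\Big[\prod_{v=1}^{m'}(1+\xi(X_v))\,\Big|\,K_{m'}=k'\Big]\\&\ge\frac{1-o(1)}n\sum_i\eta_ig(i)-\frac{2m^2}n.\end{aligned}$$

By (3.17) and $g\le w$, the right-hand side tends to $\beta\tau$. Together with (3.14) and (3.16), this proves the first part of (3.15).

For the second part, Lemma 2.3 gives $W\le w$. By (2.5) and (2.6), $\psi_{m',k'}(i)\le\kappa m+W$, so that $\eta_i\le(1\wedge\kappa mp_i)+Wp_i$. Fix $\delta>0$, and sum this inequality over the species with $wp_i<\delta$. If $R$ is their total mass, then (3.17) gives

$$\frac{wR}{1+\delta}\le WR+o(k).$$

Now $wR\ge\frac\delta2(A(2w/\delta)-A(w/\delta))$, which is of order $k$. Therefore $\liminf W/w\ge1/(1+\delta)$. Letting $\delta\to0$ completes the proof of (3.15).

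By (3.5), (3.6) and (3.15), for each fixed $r$,

$$a_{r,r}=\frac{\gamma_r}{r!}\,\frac{F_{m-r,k-r}}{F_{m,k}}\prod_{s=k-r}^{k-1}(\theta+\alpha s)\to\frac{(\alpha\tau)^r}{r!}.$$

The bound (3.2) shows that $a_{r,d}\to0$ for $d<r$, and it provides a summable majorant. Each $\rho_{l,s}$ in (3.1) is nonnegative with mean one. Hence $\hat Q_{m,k}/Q_{m,k}-\mathrm e^{\alpha\tau}\Xi\to0$ in $L^1$, and the result follows from (3.14). □

We conclude with the case in which the model is correctly specified.

**Corollary 3.6.** *Let $\tilde p$ be the ranked masses of $\tilde P_{\alpha,\theta}$, let the posterior use the same $(\alpha,\theta)$, and let $n,m\to\infty$.*

*i) Let $\alpha\in(0,1)$ and $\theta>-\alpha$. Almost surely, $\mathcal E_{n,m}(\tilde p)\to0$ if and only if $m=o(n^{\alpha/(1+\alpha)})$. If $k\le m=o(\sqrt n)$ and $k/n^{\alpha/(1+\alpha)}\to u\in(0,\infty)$, then, conditionally on $\tilde p$,*

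$$\log\frac{\hat Q_{m,k}}{Q_{m,k}}\xrightarrow{\ d\ }\frac{\sigma^2}2+\sigma G,\qquad\sigma^2=\frac{\alpha\,u^{1+1/\alpha}}{(\Gamma(1+\alpha)S_{\alpha,\theta})^{1/\alpha}}.$$

*ii) Let $\alpha=0$ and $\theta>0$. Then $\mathcal E_{n,m}(\tilde p)\to0$ in probability if and only if $(\theta\log n-m)/\sqrt m\to+\infty$.*

*Proof.* For $\alpha>0$, one has $\tilde p_k\sim(S_{\alpha,\theta}/(\Gamma(1-\alpha)k))^{1/\alpha}$ almost surely; see Section 3.3 in Pitman [20]. Thus $\beta=\alpha$, and (3.13) gives $w_k\sim(k/(\Gamma(1+\alpha)S_{\alpha,\theta}))^{1/\alpha}$. Part i) follows from Theorems 3.3 and 3.5.

For ii), let $r_m=\sum_{i\ge m}\tilde p_i$. Removing the largest index from an $m$-element set shows that $e_m\le r_me_{m-1}$. Adding an index to an $(m-1)$-element set shows that $me_m\ge r_me_{m-1}$. With (2.3), this gives $1/r_m\le V_m\le2m^2/r_m$.

In the gamma process representation of the Dirichlet process, $\tilde p_i$ is proportional to $J_i$, where $\theta\int_{J_i}^\infty y^{-1}\mathrm e^{-y}\mathrm dy=\Gamma_i$ and the $\Gamma_i$ are the arrival times of a unit Poisson process. Hence $\sup_i|\log\tilde p_i+\Gamma_i/\theta|$ is almost surely finite. The sum $\sum_{i\ge m}\mathrm e^{-(\Gamma_i-\Gamma_m)/\theta}$ is finite, and its law does not depend on $m$. So $\theta\log V_m=\Gamma_m+O_{\mathbb P}(\log m)$, and $(\theta\log V_m-m)/\sqrt m$ is asymptotically standard Gaussian.

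Therefore $V_m/n\to0$ in probability exactly under the stated condition. The result follows from Theorem 3.3, applied along almost surely convergent subsequences. □

## 4 Discussion

Favaro and Feng [9] found that a fixed initial sample leaves no trace on the large deviations of $T_m^{(n)}$. Theorem 3.3 identifies the sample size at which the data take over completely. For a regularly varying population of index in $(0,1)$, the rule is simple: the $m$-th most common species must be expected to appear many more than $m$ times in the initial sample. For instance, if $p_i$ is proportional to $i^{-2}$, the rule reads $m=o(n^{1/3})$.

The upper bound is not limited to single values of $k$. For any set of values, the ratio of posterior to true probability is a weighted average of the ratios $\hat Q_{m,k}/Q_{m,k}$. Hence (3.9) also applies to tail probabilities, such as those used to decide whether a new sample is abnormally rich or poor.

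Counting old and new blocks together is essential to the argument. The discount moves mass of order $\alpha K_n/n$ from old species to new ones, which causes the bias found by Franssen and van der Vaart [12]. For $T_m^{(n)}$ the two effects largely cancel, and $K_n$ does not appear in the coefficients of (2.1). At the critical size, what survives is the factor $\mathrm e^{\alpha\tau}$ in Theorem 3.5. Sampling error lowers the median by the factor $\mathrm e^{-\beta\tau/2}$. So the Dirichlet posterior understates these probabilities more often than not, the posterior with the correct index $\alpha=\beta$ overstates them, and the two effects balance at $\alpha=\beta/2$.

Three questions remain open. First, we do not know whether the factor $\log m$ in (3.8) is needed. Second, the lower bound in (3.7) uses an additional sample of some size $l\le m$. Theorem 3.5 gives the failure at size exactly $m$ for regularly varying populations with $m=o(\sqrt n)$, but we have not proved this for general $p$. Third, Lemmas 2.3, 2.4 and 3.1, and the lower bound in Theorem 3.4, do not involve the prior. It is natural to ask which Gibbs-type sampling models share the optimal threshold $V_m$ with the Dirichlet process.
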